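# The Price of Truthful Forecasts of Vector-Valued Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster is paid by a scoring rule with finitely many reports, and every optimal report must reveal a $k$-dimensional statistic to within $\varepsilon$. The state space is arbitrary. The statistic solves $k$ uniformly nondegenerate moment conditions on a rich set of distributions, so its level sets are convex. An obedient forecaster would send $k\log(1/\varepsilon)+O(1)$ bits. This paper studies how many more bits incentives require. If the moment conditions have uniformly bounded second derivatives, the excess is at most $(k(k-1)+o(1))\log\log(1/\varepsilon)$, and the coefficients of an instrumental-variables regression require at least half of that. A test in linear algebra divides these statistics into two classes. If the Jacobians on each level set can be made simultaneously block triangular with symmetric positive definite diagonal blocks, the excess is $O(\log\log\log(1/\varepsilon))$. Otherwise it is of exact order $\log\log(1/\varepsilon)$. Without the bound on second derivatives, the excess can be of order $\log(1/\varepsilon)$, even for $k=2$.

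## 1 Introduction

A decision maker who consults a forecaster usually wants a few numbers, not a whole distribution. She pays him according to his report and the state that later occurs, and he reports whatever maximizes his expected payment. Lambert (2012) determined, in two cases, which statistics she can obtain in this way. A statistic with finitely many values must partition the distributions into a power diagram. A continuous real-valued statistic needs only convex level sets, and it can then be rounded into a multiple-choice question of any precision. He closed by asking how little information the decision maker can request when her statistic has no strictly proper scoring rule.

For vectors, convex level sets no longer guarantee such a rule (Frongillo and Kash, 2015). This matters because many statistics are defined by a system of moment conditions. Examples are the coefficients of an instrumental-variables regression and the prices at which expected excess demand vanishes. Their level sets are convex, but they need not maximize any expected score.

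I study Lambert's question for these statistics, and measure information in bits. The decision maker wants a $k$-dimensional statistic to within $\varepsilon$. An obedient forecaster needs a menu of order $\varepsilon^{-k}$ reports. The same number suffices if each report must describe a convex set of distributions. For a self-interested forecaster, these sets must be the cells of a power diagram. I call the resulting number of additional bits the *price of truthfulness*. Two questions arise. How large can the price be? And which statistics incur it?

Suppose that the moment conditions are uniformly nondegenerate and smooth, and that the set of distributions is rich, as defined in Section 2. I show that the price is at most $(k(k-1)+o(1))\log\log(1/\varepsilon)$, whatever the state space. This is optimal within a factor of two. I then give a *symmetry test*, which involves only the Jacobians of the moment conditions on one level set at a time. A statistic that passes on every level set has price $O(\log\log\log(1/\varepsilon))$. A statistic that fails on a single one has price at least $(1/(k-1)-o(1))\log\log(1/\varepsilon)$. No order of growth lies in between. Finally, smoothness cannot be dropped: for the fixed point of an average of contractions of the plane, incentives can raise the exponent of $1/\varepsilon$ in the size of the menu.

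The necessity of convex level sets is due to Osband (1985). Sufficiency for real-valued statistics was established by Lambert et al. (2008), Lambert (2012) and Steinwart et al. (2014). For vectors, Osband's principle says that the gradient of a smooth proper score is a matrix multiple of the moment conditions (Fissler and Ziegel, 2016). This imposes algebraic and differential restrictions, which separate M-estimators from Z-estimators (Dimitriadis et al., 2020). The symmetry test keeps only the algebraic restrictions, and relaxes them in the manner of conditional elicitability (Emmer et al., 2015).

Most work on Lambert's question counts the real numbers in an exact report (Lambert et al., 2008; Frongillo and Kash, 2021). That count requires a restriction on reports, since one real number can encode many. By that measure, Jia (2026) shows that two moment conditions can require identifiable reports of arbitrarily high dimension. Counting bits requires no restriction on reports, and the gap turns out to be of lower order. The price studied here is a version of the communication cost of selfishness of Fadel and Segal (2009). Approximation on convex partitions, without incentive constraints, is studied by Davydov et al. (2019).

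Several ingredients of the proofs have precedents. The upper bounds nest scoring rules with rapidly decreasing weights. They thereby approximate lexicographic scores (Fissler and Hoga, 2024), or hierarchical power diagrams (Bourne et al., 2026; Whitmeyer, 2026). The lower bounds rest on the equivalence of incentive compatibility and cyclical monotonicity (Rochet, 1987), and on the fact that a small rotation violates cyclical monotonicity on long cycles (Asplund, 1970). I apply this obstruction at every scale. The conclusion resembles the bound of Balogh (2003) on the set where a Lipschitz gradient can agree with a rotational vector field, but here nothing is assumed about the curvature of the value function.

Section 2 sets up the model. Section 3 treats smooth moment conditions and Section 4 treats Lipschitz ones. Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Model

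Let $\Omega$ be any measurable space of states and $\mathcal P$ a convex set of probability distributions on it. Logarithms are in base two, and $L=\log(1/\varepsilon)$. Asymptotic statements refer to $\varepsilon\to0$ for a fixed statistic.

**Statistics.** A statistic is a function $\Gamma:\mathcal P\to\Theta$, where $\Theta\subset\mathbb R^k$ is bounded, open and convex. The decision maker cares about values in a nonempty compact set $K\subset\Theta$ that is the closure of its interior. The statistic comes with *moment conditions* $V:\Theta\times\Omega\to\mathbb R^k$, integrable under every $p\in\mathcal P$. Write
$$v(\theta,p)=\mathsf E_{\omega\sim p}[V(\theta,\omega)].$$
The statistic is *regular* if three conditions hold.

- **Identification.** There are $c,C>0$ such that $c|\theta-\Gamma(p)|\le|v(\theta,p)|\le C|\theta-\Gamma(p)|$ for all $\theta\in\Theta$ and $p\in\mathcal P$.
- **Richness.** For every $\theta\in K$, the origin is interior to $\{v(\theta,p):p\in\mathcal P\}$.
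- **Smoothness.** Each $v(\cdot,p)$ is twice continuously differentiable, with second derivatives bounded uniformly in $\theta$ and $p$.

Identification makes each level set $F(\theta)=\{p:\Gamma(p)=\theta\}=\{p:v(\theta,p)=0\}$ convex. Richness is the usual hypothesis of Osband's principle. Smoothness concerns expectations only, so $V$ may be discontinuous, as it is for quantiles.

**Jacobians.** For a regular statistic, let $A(\theta,p)=-D_\theta v(\theta,p)$, which is affine in $p$, and let $A(p)=A(\Gamma(p),p)$. The singular values of $A(p)$ lie in $[c,C]$, and
$$v(\theta,p)=A(p)(\Gamma(p)-\theta)+O(|\Gamma(p)-\theta|^2).\tag{1}$$
For $\theta\in K$, the set
$$\mathcal A(\theta)=\{A(p):p\in F(\theta)\}$$
is a nonempty convex set of invertible matrices. Given $A_0\in\mathcal A(\theta)$, let $\mathcal M(\theta,A_0)$ be the linear span of $\{A_0^{-1}A-I:A\in\mathcal A(\theta)\}$. This space describes how neighboring level sets shift as one moves along $F(\theta)$.

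**Scoring rules.** A scoring rule assigns a payment $S(r,\omega)$, integrable under every $p\in\mathcal P$, to each report $r$ in a finite set. Its expectation is written $S(r,p)$. A forecaster who knows $p$ chooses a report that maximizes $S(r,p)$.

**Definition 1.** A scoring rule is *$\varepsilon$-accurate* if each report $r$ can be given a value $\psi(r)\in\mathbb R^k$ such that $|\psi(r)-\Gamma(p)|\le\varepsilon$ whenever $\Gamma(p)\in K$ and $r$ is optimal under $p$. Let $N(\varepsilon)$ be the least number of reports of an $\varepsilon$-accurate rule. The *price of truthfulness* is
$$\Pi(\varepsilon)=\log N(\varepsilon)-k\log(1/\varepsilon).$$

Under Identification and Richness, every point of $K$ is a value of $\Gamma$, so $\Pi$ is bounded below. Convexity by itself costs only a bounded number of bits. Indeed, $O(\varepsilon^{-k})$ of the convex sets $\{p:|v(\theta,p)|\le c\varepsilon\}$ cover $\Gamma^{-1}(K)$, and each determines $\Gamma$ to within $\varepsilon$. Any growth of $\Pi$ is therefore due to the difference between convex covers and power diagrams. Interaction does not help, because a deterministic dialogue followed by a payment is a scoring rule whose reports are the transcripts.

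## 3 Statistics with Smooth Moment Conditions

### 3.1 A Bound for All Regular Statistics

**Theorem 1.** *Every regular statistic satisfies*
$$\Pi(\varepsilon)\le\big(k(k-1)+o(1)\big)\log\log(1/\varepsilon).$$

*Proof intuition for Theorem 1.* The sign of the $i$-th moment condition at $\theta$ can be elicited. By (1), it tells on which side of a hyperplane through $\theta$ the statistic lies. The normal of that hyperplane is the $i$-th row of $A(p)$, which the decision maker does not know. If she knows the directions of the rows to within $t$, each round of $k$ signs shrinks her uncertainty by a factor $\frac12+O(t)$, and so wastes $O(t)$ bits. There are about $L$ rounds, so $t=1/L$ is enough. The directions are given by $k(k-1)$ ratios of expectations, and each costs $\log L$ bits. □

### 3.2 The Symmetry Test

**Definition 2.** A regular statistic *passes the symmetry test at $\theta\in K$* if there are invertible matrices $P,Q$ and a division of the coordinates into consecutive blocks such that, for every $A\in\mathcal A(\theta)$, the matrix $PAQ$ is block lower triangular with symmetric positive definite diagonal blocks.

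The matrix $P$ recombines the equations and $Q$ recombines the unknowns. These matrices and the blocks may depend on $\theta$ in any way. With one block, the test is the simultaneous symmetrizability familiar from Friedrichs (1954). With $k$ blocks, it says that the linearized equations can be solved one at a time.

**Theorem 2.** *Let $\Gamma$ be regular.*

1. *If $\Gamma$ passes the symmetry test at every $\theta\in K$, then $\Pi(\varepsilon)=O(\log\log\log(1/\varepsilon))$.*
2. *If $\Gamma$ fails the test at some $\theta\in K$, then $k\ge2$ and*
$$\Pi(\varepsilon)\ge\Big(\frac1{k-1}-o(1)\Big)\log\log(1/\varepsilon).$$

*Proof intuition for Theorem 2.* If the test is passed, the solution of the linearized equations can be elicited to any precision with little waste. The decision maker can then replace bisection by Newton's method, which takes $O(\log L)$ rounds instead of $L$.

If the test fails, neighboring level sets wind around one another, like the lines on a hyperboloid. The forecaster's value function is convex, and it is affine wherever one report stays optimal. Averaging over spheres shows that it cannot be affine along a fine net of winding segments of length $t$, unless one report is optimal on a whole sphere. Hence, in dimension two, every $O(\log(1/t))$ bits of precision force a change of report on a further fraction of order $t$ of the segments. At precision $\varepsilon$, a typical level set has been cut into pieces of length about $1/L$. □

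For $k=2$, the test is passed at $\theta$ exactly when $A^{-1}A'$ has real eigenvalues for all $A,A'\in\mathcal A(\theta)$. This is shown after Lemma 4. Here are two statistics that pass.

- The mean and $n$-th central moment of a bounded variable $Y$ solve the conditions $V=(Y-\theta_1,\ (Y-\theta_1)^n-\theta_2)$. The Jacobians are lower triangular with unit diagonal.
- Let $(y_1,y_2,z_1,z_2)$ be affine coordinates on a small neighborhood of the origin in a set of distributions, and let
$$v=y-\theta-z_1(\theta_1,-\theta_2)-z_2(\theta_2+\theta_1\theta_2^2,\ \theta_1).$$
The test is passed with $P=\operatorname{diag}(1,1+2\theta_1\theta_2)$ and $Q=I$.

The second statistic has no twice continuously differentiable strictly proper scoring rule. The gradient of its expected score would be $h(\theta)v(\theta,p)$ for a matrix $h$. Symmetry of the Hessian forces $h=\operatorname{diag}(h_1(\theta_1),h_2(\theta_2))$ with $h_2=(1+2\theta_1\theta_2)h_1$, and hence $h=0$. By Theorem 2, such a failure of the differential part of Osband's principle is almost free.

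### 3.3 The Size of the Price

Call a linear space of matrices *rotational* if each of its nonzero members has a non-real eigenvalue. The skew-symmetric matrices form a rotational space of dimension $k(k-1)/2$.

**Theorem 3.** *Let $\Gamma$ be regular and let $n\ge1$.*

1. *If $\mathcal A(\theta)$ has dimension at most $n$ for every $\theta\in K$, then $\Pi(\varepsilon)\le(n+o(1))\log\log(1/\varepsilon)$.*
2. *Suppose that, for every $\theta$ in a subset of $K$ of positive measure, there is $A_0$ in the relative interior of $\mathcal A(\theta)$ such that $\mathcal M(\theta,A_0)$ contains a rotational space of dimension $n$. Then $\Pi(\varepsilon)\ge(n-o(1))\log\log(1/\varepsilon)$.*

Consider a regression of $Y$ on $X\in\mathbb R^k$ with instruments $Z\in\mathbb R^k$, so that $V=Z(Y-X^\top\theta)$. Let $\mathcal P$ contain all distributions with $\|\mathsf E[ZX^\top]-I\|<\frac12$ and $|\mathsf E[ZY]|<1$, and let $K$ be the ball of radius $\frac12$. The statistic is regular, and $\mathcal A(\theta)$ is an open set of matrices. Theorems 1 and 3 give
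$$\frac{k(k-1)}2-o(1)\ \le\ \frac{\Pi(\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ k(k-1)+o(1).$$
If $\mathsf E[ZX^\top]-I$ is confined to an $n$-dimensional space of skew-symmetric matrices, the ratio converges to $n$. So every integer from $1$ to $k(k-1)/2$ occurs as an exact coefficient. For least squares, where $Z=X$, the Jacobians are symmetric and the ratio converges to zero.

## 4 Statistics with Lipschitz Moment Conditions

Under Smoothness, a Jacobian that has been learned once remains valid at all finer scales. On an infinite state space, Lipschitz moment conditions can present a new Jacobian at every scale.

**Theorem 4.** *Identification alone implies $\Pi(\varepsilon)\le O(\log(1/\varepsilon))$. There is a two-dimensional statistic on a countable state space that satisfies Identification and Richness, has uniformly Lipschitz moment conditions, and for which*
$$N(\varepsilon)\ge\varepsilon^{-2-c}$$
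*for some $c>0$ and all small $\varepsilon$.*

*Proof intuition for Theorem 4.* Each state is a contraction of the plane, and the statistic is the fixed point of the expected contraction. The contractions rotate by independent angles in successive ranges of scales. By the mechanism behind Theorem 2, two forecasters who agree on the statistic but disagree on many angles seldom send the same report. The report must therefore reveal a fixed share of the information in the angles, and the number of relevant angles grows like $L$. □

This statistic, too, has convex covers of size $O(\varepsilon^{-2})$. The gap between convexity and power diagrams, which disappears for continuous real-valued statistics, can thus be polynomial in dimension two.

## 5 Concluding Remarks

For regular statistics, incentives add at most a doubly logarithmic number of bits to a forecast, and the symmetry test decides whether that order is attained. These results concern finite precision. They do not characterize the statistics that have an exact strictly proper scoring rule.

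Three matters remain open. I have determined the largest coefficient of $\log\log(1/\varepsilon)$ only within a factor of two. I do not know whether a statistic that passes the test can have an unbounded price. Finally, the rules constructed here make every inaccurate report strictly suboptimal, but the loss from such a report may be very small. The lower bounds hold whatever the stakes, and it would be useful to know how they rise when a minimal loss is required.

## Appendix

## A Proofs of Section 3

A *question* is a scoring rule with finitely many answers whose expected scores are bounded on $\mathcal P$. An answer is *$\eta$-optimal* if its expected score is within $\eta$ of the best one.

A *questionnaire* is a finite rooted tree with a question at each internal node and one child for each answer. Each node carries a set of distributions, and the root carries $\Gamma^{-1}(K)$. For each internal node there must be $\eta>0$ such that, if $p$ is in the node's set, every $\eta$-optimal answer leads to a child whose set contains $p$. Nodes with empty sets are leaves. The *cost* is the logarithm of the number of leaves with nonempty sets. Upper bounds on costs add when stages of questions follow one another.

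**Lemma 1.** *If $\Gamma$ maps the set of each leaf into a ball of radius $\varepsilon$, then $\log N(\varepsilon)$ is at most the cost.*

*Proof.* Let $\eta$ be the least tolerance in the tree, and let $B$ bound all expected scores in absolute value. Take the leaves as reports. Pay the sum of the scores along the path, with weight $\lambda^j$ at depth $j$. Suppose an answer at depth $j$ is not $\eta$-optimal. Replacing it by an optimal one, and continuing arbitrarily, gains more than $\lambda^j\eta$ and loses at most $2B\lambda^{j+1}/(1-\lambda)$. For small $\lambda$ this is an improvement. So if $\Gamma(p)\in K$, the set of every optimal leaf contains $p$. Leaves with empty sets are never optimal for such $p$ and can be deleted. □

Call $f(p)$ a *moment* if it is the expectation of a fixed function of the state and is bounded on $\mathcal P$. The question with scores $f$ and $-f$ reveals the sign of $f$, unless $|f|$ is below a tolerance that we may choose. By bisection, a moment known to lie in an interval of length $\ell$ can be located to within $t\le\ell$ at cost $\log(\ell/t)+O(1)$. The same holds for a ratio $f/g$ with $g\ge\frac12$ at the node, using the signs of $f-xg$.

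Suppose $\theta\in K$ and $|\Gamma(p)-\theta|=O(w)$ at a node. Difference quotients of $-v(\cdot,p)$ at $\theta$, with step at most $w$, form a matrix of moments $\hat A(p)$ with $\hat A(p)=A(p)+O(w)$.

**Lemma 2.** *Let $0<w\le\frac12$. Under Identification, $\Gamma(p)$ can be located to within $w$ at cost $O(\log(1/w))$. For a regular statistic, so can $A(p)$.*

*Proof.* Suppose $\Gamma(p)$ lies in the intersection of $K$ with a known ball of radius $\rho$. Take a $\kappa\rho$-net of this intersection, where $\kappa$ is a small constant. At each net point, $|v|\le2C\rho$, so $v$ can be located there to within $\kappa\rho$ at cost $O(1)$. The net has $O(1)$ points. The point with the smallest estimate of $|v|$ has $|v|\le(C+2)\kappa\rho$, so it is within $\rho/2$ of $\Gamma(p)$. Repeat. For $A(p)$, locate the entries of $\hat A(p)$. □

**Lemma 3.** *For a regular statistic, the distance from $A(p)$ to $\mathcal A(\theta)$ is $O(|\Gamma(p)-\theta|)$, uniformly in $\theta\in K$ and $p\in\mathcal P$.*

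*Proof.* By Richness, the origin is interior to the convex hull of finitely many $v(\theta,q)$, and this persists near $\theta$. By compactness, a ball of fixed radius $\rho$ about the origin lies in $\{v(\theta,q):q\in\mathcal P\}$ for all $\theta\in K$.

Let $x=v(\theta,p)$, which we may assume is nonzero. Choose $q$ with $v(\theta,q)=-\rho x/|x|$, and put $\lambda=|x|/(|x|+\rho)$. Then $p'=(1-\lambda)p+\lambda q$ belongs to $F(\theta)$, and
$$A(p')=A(\theta,p)+O(\lambda)=A(p)+O(|\Gamma(p)-\theta|).\qquad\square$$

**Lemma 4.** *Let $A_0\in\mathcal A(\theta)$ and $\mathcal M=\mathcal M(\theta,A_0)$.*

1. *The test is passed at $\theta$ if and only if there are an orthonormal basis and numbers $\gamma_1,\dots,\gamma_{k-1}\in[0,1]$ such that*
$$M_{ij}=\gamma_i\cdots\gamma_{j-1}M_{ji}\qquad\text{for all }i<j\text{ and }M\in\mathcal M.\tag{2}$$
2. *Suppose the test fails at $\theta$, and let $M_1,\dots,M_n$ be a basis of $\mathcal M$. Then there are an $\mathcal M$-invariant subspace $W$ of dimension at least two, and skew-symmetric maps $J_i$ of $W$, such that $\sum_i\langle M_iJ_ix,x\rangle>0$ for all nonzero $x\in W$.*
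3. *The set of $\theta\in K$ at which the test is passed is closed.*

*Proof.* Consider the following property.

(C) There is a chain $\mathbb R^k=W_0\supset W_1\supset\dots\supset W_l=0$ of $\mathcal M$-invariant subspaces, with an inner product on each quotient $W_{j-1}/W_j$ for which all maps induced by $\mathcal M$ are self-adjoint.

The test implies (C). Indeed, $Q^{-1}A_0^{-1}AQ=(PA_0Q)^{-1}(PAQ)$ is block triangular. Its diagonal blocks have the form $H_0^{-1}H$ with $H_0,H$ symmetric and positive definite, so they are self-adjoint for $H_0$.

Next, (C) implies (2). Identify each quotient with the orthogonal complement of $W_j$ in $W_{j-1}$. Diagonalize its inner product in a Euclidean orthonormal basis, with decreasing eigenvalues $a_i>0$. In the union of these bases,
$$M\text{ is block lower triangular, and }a_iM_{ij}=a_jM_{ji}\text{ within each block.}\tag{3}$$
This is (2), with $\gamma_i=a_{i+1}/a_i$ inside a block and $\gamma_i=0$ between blocks.

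Conversely, (2) gives (3) on cutting into blocks at the zeros of $\gamma$. Let the columns of $Q$ be the basis vectors multiplied by $a_i^{-1/2}$, and let $P=Q^{-1}A_0^{-1}$. The matrices $PAQ$ are block lower triangular with symmetric diagonal blocks. These blocks are invertible on the convex set $\mathcal A(\theta)$ and equal the identity at $A_0$, so they are positive definite. This proves part 1.

For part 2, try to build a chain. Suppose $W_j$ carries a nonzero positive semidefinite $H$ such that $HM$ is symmetric on $W_j$ for all $M\in\mathcal M$. Then $W_{j+1}=\ker H$ is invariant, and $H$ supplies the inner product on the quotient. Since (C) fails, the process stops at a nonzero invariant subspace $W$ that carries no such $H$.

Let $\mathcal Z$ be the span of the symmetric parts of the maps $MJ$ on $W$, with $M\in\mathcal M$ and $J$ skew-symmetric. A symmetric $H$ is orthogonal to $\mathcal Z$ exactly when every $HM$ is symmetric. If $\mathcal Z$ missed the open cone of positive definite matrices, separation would give a nonzero positive semidefinite $H$ orthogonal to $\mathcal Z$. So $\mathcal Z$ meets that cone. In particular some $J_i$ is nonzero, and $\dim W\ge2$.

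For part 3, let the test be passed at $\theta_j\to\theta$. By Lemma 3, every member of $\mathcal A(\theta)$, including $A_0$, is a limit of members of $\mathcal A(\theta_j)$. The bases and the numbers $\gamma_i$ range over a compact set, so (2) passes to the limit along a subsequence. □

When $k=2$, each $J_i$ is a multiple of the quarter turn $J$. Part 2 then gives $M\in\mathcal M$ for which $\langle MJx,x\rangle$ is definite, so $M$ has no real eigenvector. If $A_0$ is in the relative interior, then $A_0(I+sM)\in\mathcal A(\theta)$ for small $s$. Conversely, (C) makes all eigenvalues real. This proves the criterion stated in Section 3.2.

### A.1 Proof of Theorem 1 and of Theorem 3, Part 1

**Lemma 5.** *Let $w'\le w\le t$, with $t$ small. Suppose that, at a node, $\Gamma(p)$ is known to within $O(w)$ and*
$$PA(p)=D(p)B+O(t).$$
*Here $P$ and $B$ are known matrices, bounded together with their inverses, and $D(p)$ is diagonal with entries in $[\frac12,2]$. Then $\Gamma(p)$ can be located to within $w'$ at cost $k(1+O(t))\log(w/w')+O(1)$.*

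*Proof.* Suppose we know a point $\theta$ for which $x=B(\Gamma(p)-\theta)$ satisfies $|x|_\infty\le\rho$, where $\rho=O(w)$. This point is close to $K$, so it lies in $\Theta$. By (1),
$$Pv(\theta,p)=D(p)\big(x+O(t\rho)\big).$$
Ask for the signs of the $k$ coordinates of $Pv(\theta,p)$, with tolerance $t\rho$. Each answer confines $x_i$ to $[-O(t\rho),\rho]$ or to $[-\rho,O(t\rho)]$. Move $\theta$ to the center of the resulting box. This replaces $\rho$ by $(\frac12+O(t))\rho$ at cost $k$. Repeat. □

Fix a small constant $t$. The questionnaire has three stages.

*Stage 1.* Locate $\Gamma(p)$ and $A(p)$ to within $t$ by Lemma 2. Let $P$ be the inverse of the estimate of $A(p)$, and apply Lemma 5 with $B=D=I$ and $w'=1/L$. The cost is $k(1+O(t))\log L$ plus a constant depending on $t$. At each resulting node, let $\theta_1\in K$ be the value of $\Gamma$ at some distribution of the node.

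*Stage 2.* Form $\hat A(p)=A(p)+O(1/L)$ at $\theta_1$, and let $D(p)$ be the diagonal of $P\hat A(p)=I+O(t)$. Locate the off-diagonal entries of $D(p)^{-1}P\hat A(p)$ to within $1/L$. They are ratios of moments, so the cost is $k(k-1)\log L+O(1)$. This gives a known matrix $B=I+O(t)$ with $PA(p)=D(p)B+O(1/L)$.

*Stage 3.* Apply Lemma 5 with both $w$ and $t$ replaced by $1/L$, and with $w'=\varepsilon$. The cost is $kL-k\log L+O(1)$.

By Lemma 1, $\limsup\Pi(\varepsilon)/\log L\le k(k-1)+O(t)$. Letting $t\to0$ proves Theorem 1.

For part 1 of Theorem 3, change Stage 2. By Lemma 3, $\hat A(p)$ is within $O(1/L)$ of the affine hull of $\mathcal A(\theta_1)$. Locating the at most $n$ coordinates of its projection on that hull determines $A(p)$ to within $O(1/L)$, at cost $n\log L+O(1)$. In Stage 3, take $P$ to be the inverse of this estimate and $B=D=I$. □

### A.2 Proof of Theorem 2, Part 1

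Put $s=1/\log L$. Define $h_0>\dots>h_\ell$ by $h_\ell=\varepsilon/\sqrt k$ and $h_{j+1}=h_j^{3/2}$, with $\ell$ as large as possible subject to $h_0\le s^2$. Then $h_0>s^3$ and $\ell=O(\log L)$.

By Lemma 2, at cost $O(\log(1/s))$ we locate $A(p)$ to within $s$ and $\Gamma(p)$ in a cube of side $h_0$. I show that a known cube of side $(1+O(s))h_j$, of any orientation, can be replaced by one of side $(1+O(s))h_{j+1}$ at cost $k\log(h_j/h_{j+1})+O(s)$. The total cost is then at most
$$O(\log(1/s))+kL+O(\ell s)=kL+O(\log\log L),$$
as required.

*Step 1: linearization.* Write $h=h_{j+1}$. Choose a distribution $p_0$ of the node, and put $\theta_0=\Gamma(p_0)$, $A_0=A(p_0)$ and $\mathcal M=\mathcal M(\theta_0,A_0)$. Let $y(p)=A_0^{-1}v(\theta_0,p)$. Let $M(p)$ be the orthogonal projection of $A_0^{-1}\hat A(p)-I$ on $\mathcal M$. The entries of $y$ and $M$ are moments.

At the node, Lemma 3 gives $I+M(p)=A_0^{-1}A(p)+O(h_j)$, and hence $M(p)=O(s)$. By (1),
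$$x(p):=(I+M(p))^{-1}y(p)=\Gamma(p)-\theta_0+O(h_j^2),\qquad h_j^2\le sh.\tag{4}$$

*Step 2: the questions.* Use the basis, blocks and weights of (3). Ask for a vector $u\in(h\mathbb Z\cap[-1,1])^k$, one block at a time and in order. The question for a block $\mathcal B$ has expected score
$$\sum_{i\in\mathcal B}a_iu_i\Big(y_i-\sum_{l\text{ before }\mathcal B}M_{il}u_l-\frac12\sum_{l\in\mathcal B}(I+M)_{il}u_l\Big).$$
By (3), changing $u_i$ by $\sigma h$, with $\sigma=\pm1$, changes the score of its block by
$$a_ih\Big(\sigma\big((I+M)(x-u)\big)_i-\frac h2(1+M_{ii})\Big).$$
Choose $i$ to maximize $|x_i-u_i|$, and let $\sigma$ point from $u_i$ toward $x_i$. This change is available, because $x$ is close to the origin. If the tolerances are small enough, it follows that
$$(1-O(s))\,|x-u|_\infty\le(\tfrac12+O(s))h.$$
With (4), this places $\Gamma(p)$ in a cube of side $(1+O(s))h$ centered at $\theta_0+u$. The constants do not accumulate from stage to stage, since we used only that the old side is at most $2h_j$.

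*Step 3: counting.* If the answer $u$ leads to a nonempty set, then $\theta_0+u$ is within $O(h)$ of the old cube. Since $h\le sh_j$, the lattice cells of these answers lie in a cube of side $(1+O(s))h_j$. Comparing volumes, there are at most $(1+O(s))(h_j/h)^k$ of them. □

### A.3 Two Lemmas on Convex Functions

Let $U$ be uniform on the unit sphere of $\mathbb R^m$, where $m\ge2$. For bounded random vectors, write $X\preceq Y$ if $\mathsf Eg(X)\le\mathsf Eg(Y)$ for all convex $g$. Three elementary facts will be used.

**(F1)** If $T$ is linear and $|Tx|\ge\chi|x|$ for all $x$, where $\chi>0$, then $\chi U\preceq TU$. Indeed, $\chi T^{-1}$ has norm at most one, so it is a convex combination of orthogonal matrices.

**(F2)** If the law of $X$ is rotation invariant and $|X|\le\rho$, then $X\preceq\rho U$. Indeed, $\rho\mapsto\mathsf Eg(\rho U)$ is convex and even, hence nondecreasing for $\rho\ge0$.

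**(F3)** If $\mathsf EX=0$ and $|X|\le1$, then $X\preceq mU$. Indeed, given $X=x$, draw a point $u$ of the sphere with density $1+\langle x,u\rangle$. Its conditional mean is $x/m$, and its unconditional law is uniform.

Call $m\times m$ matrices $B_1,\dots,B_n$ *$\Lambda$-twisted* if there are skew-symmetric $J_1,\dots,J_n$ such that all the $B_i$ and $J_i$ have norm at most $\Lambda$ and
$$\frac1n\sum_i\langle B_iJ_ix,x\rangle\ge|x|^2\qquad\text{for all }x.$$
A single $2\times2$ matrix $B$ with a non-real eigenvalue $\mu$ is twisted. With $J$ the quarter turn, the symmetric part of $BJ$ has determinant $(\operatorname{Im}\mu)^2$, so a multiple of $J$ will do. The constant $\Lambda$ depends only on upper bounds for $\|B\|$ and $1/|\operatorname{Im}\mu|$.

In this subsection, $B_1,\dots,B_n$ are $\Lambda$-twisted, $0<t\le\frac12$, and constants depend only on $m$ and $\Lambda$. The function $G$ on $\mathbb R^m\times\mathbb R^n$ is the maximum of finitely many affine functions, its *pieces*. A piece is *active* where it equals $G$.

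**Lemma 6.** *There is $c_0\in(0,1)$ with the following property. Let $\rho>0$, and let $Y$ and $Y_i^\pm$ be bounded random vectors such that, for every $i$,*
$$Y_i^++Y_i^-=2Y,\qquad G(Y_i^+,te_i)+G(Y_i^-,-te_i)=2G(Y,0),$$
$$Y_i^\pm-\mathsf EY_i^\pm\succeq(I\pm tB_i)\rho U,\qquad Y-\mathsf EY\preceq(1+c_0t^2)\rho U.$$
*Then one piece is active at $(\mathsf EY+\rho u,0)$ for all unit vectors $u$.*

*Proof.* For small $\kappa>0$, put
$$T=\frac1{2n}\sum_{i,\pm}(I\pm tB_i)e^{\pm\kappa tJ_i}=I+\frac{\kappa t^2}n\sum_iB_iJ_i+O(\kappa^2t^2).$$
Fix $\kappa$ so small that $\langle Tx,x\rangle\ge(1+\kappa t^2/2)|x|^2$, and let $c_0=\kappa/4$. Put $\phi(\sigma)=\mathsf EG(\mathsf EY+\sigma U,0)$. Then
$$\begin{aligned}
\phi((1+c_0t^2)\rho)&\ge\mathsf EG(Y,0)=\frac1{2n}\sum_{i,\pm}\mathsf EG(Y_i^\pm,\pm te_i)\\
&\ge\frac1{2n}\sum_{i,\pm}\mathsf EG\big(\mathsf EY_i^\pm+(I\pm tB_i)e^{\pm\kappa tJ_i}\rho U,\ \pm te_i\big)\\
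&\ge\mathsf EG(\mathsf EY+\rho TU,0)\ \ge\ \phi((1+2c_0t^2)\rho).
\end{aligned}$$
The second line uses that $e^{\pm\kappa tJ_i}$ is orthogonal. The third uses the convexity of $G$, and then (F1).

As $\phi$ is convex and even, it must be constant on $[0,\rho]$. A piece that is active at $(\mathsf EY,0)$ therefore has the same average as $G$ over the sphere of radius $\rho$. It lies below $G$, so the two agree on that sphere. □

**Lemma 7.** *Let $\mathcal Q\subset\mathbb R^m$ be a closed unit cube and let $0<\delta<1$. Suppose no piece is active at two points $(\zeta,0)$ and $(\zeta',0)$ with $\zeta,\zeta'\in\mathcal Q$ and $|\zeta-\zeta'|>2\delta$. Let $E$ be the set of $\zeta\in\mathcal Q$ such that*
$$G(\zeta+tB_i\zeta,te_i)+G(\zeta-tB_i\zeta,-te_i)=2G(\zeta,0)\qquad\text{for all }i.$$
*Then*
$$\operatorname{vol}E\le C\exp\Big(-c\,t^{m-1}\frac{\log(1/\delta)}{\log(1/t)}\Big).$$

*Proof. Step 1: every sphere passes near a hole.* Let $\rho>\delta$, and suppose the ball of radius $2\rho$ about $\zeta_0$ lies in $\mathcal Q$. Let $a$ be a small constant. For a unit vector $u$, let $R_u$ be the linear map that multiplies $u$ by $at^2\rho$ and $u^\perp$ by $at\rho$. Let $D_u$ be the image of the closed unit ball under $R_u$. I claim that, for some $u$, the set $\zeta_0+\rho u+2D_u$ contains a translate of $D_u$ that misses $E$. Call this translate a *hole*.

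Suppose not. Then $\zeta_0+\rho u$ is in the convex hull of the compact set $E\cap(\zeta_0+\rho u+2D_u)$ for every $u$. Otherwise a closed half of the ellipsoid $\zeta_0+\rho u+2D_u$ would miss $E$, and every such half contains a translate of $D_u$.

The representations of $\zeta_0+\rho u$ as a convex combination of $m+1$ points of that set form a compact-valued correspondence with closed graph, so they can be chosen measurably. We obtain a random point $Y\in E$ with
$$\mathsf E[Y\mid U]=\zeta_0+\rho U,\qquad Y\in\zeta_0+\rho U+2D_U.$$
By Jensen's inequality, $Y-\zeta_0\succeq\rho U$. By (F3), applied conditionally on $U$,
$$Y-\zeta_0\preceq\rho U+2mR_UU',$$
where $U'$ is an independent copy of $U$. The right side is rotation invariant. Its norm is at most
$$\rho\sqrt{(1+2mat^2)^2+(2mat)^2}\le(1+c_0t^2)\rho$$
if $a$ is small. By (F2), Lemma 6 applies with $Y_i^\pm=(I\pm tB_i)Y$. It gives a piece that is active at two points $2\rho>2\delta$ apart, a contradiction.

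*Step 2: iteration.* Take a subcube of side $\ell\ge8\delta$ with center $\zeta_0$. The hole for radius $\rho$ lies within distance $t^2\rho$ of the sphere of that radius. Radii in $(\ell/8,\ell/4]$ spaced $t^2\ell$ apart therefore give at least $c/t^2$ disjoint holes. Each has volume at least $ct^{m+1}\ell^m$ and all its semi-axes are at least $ct^2\ell$.

Divide the subcube into $b^m$ equal cubes, where $b=\lceil C/t^2\rceil$. If $C$ is large, any of these cubes that meets the concentric half-size copy of a hole lies inside the hole. So a fraction at least $ct^{m-1}$ of the cubes miss $E$. Starting from $\mathcal Q$, this can be repeated for at least $\log(1/8\delta)/\log b$ generations, which gives the bound. □

### A.4 Proof of Theorem 2, Part 2, and Theorem 3, Part 2

In the case of Theorem 2, Lemma 4 shows that the test fails on a relatively open subset of $K$, which has positive measure. In the case of Theorem 3, the hypothesis is itself open. Indeed, by Lemma 3 the vertices of a simplex around $A_0$, spanning the rotational directions, are limits of Jacobians at nearby values. They can be taken in the relative interior, and spaces close to a rotational space of the same dimension are rotational. So in both cases the hypothesis holds on a nonempty open subset of the interior of $K$.

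Fix $\theta_0$ in that subset, and fix $A_0$ in the relative interior of $\mathcal A(\theta_0)$, chosen as in the hypothesis for Theorem 3. Let $M_1,\dots,M_n$ be a basis of $\mathcal M(\theta_0,A_0)$ for Theorem 2, and of the rotational space for Theorem 3. Write $M(z)=\sum_iz_iM_i$. Until Step 5, constants may depend on $\theta_0$.

*Step 1: reduction to a linear model.* By Richness, there is an affine family $q(y)\in\mathcal P$, defined for small $y\in\mathbb R^k$, with $v(\theta_0,q(y))=A_0y$. For small $\lambda>0$, the matrix
$$A'=\frac{A_0-\lambda A(q(0))}{1-\lambda}$$
is in the relative interior of $\mathcal A(\theta_0)$. Using a simplex around $A'$, we find an affine family $q'(z)\in F(\theta_0)$, defined for small $z$, with $A(q'(z))=A'+A_0M(z)/(1-\lambda)$. Put $p(y,z)=\lambda q(y/\lambda)+(1-\lambda)q'(z)$. Then
$$v(\theta_0,p(y,z))=A_0y,\qquad A(\theta_0,p(y,z))=A_0(I+M(z))+O(|y|).$$
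Restrict $z$ to a small fixed ball $\mathcal Z$ about the origin.

Take an $\varepsilon$-accurate rule and put $w=\sqrt\varepsilon$. Extend the affine functions $S(r,p(wy,z))$ to $\mathbb R^k\times\mathbb R^n$, and let $G(y,z)$ be their maximum.

Let $|\xi|\le k$, $z\in\mathcal Z$ and $p=p(w(I+M(z))\xi,z)$. Taylor's formula gives $v(\theta_0+w\xi,p)=O(w^2)$. Hence $\Gamma(p)=\theta_0+w\xi+O(\varepsilon)$, which lies in $K$ for small $\varepsilon$. Give the report $r$ the *label* $(\psi(r)-\theta_0)/w$. With $\delta=C\sqrt\varepsilon$, we have shown:
$$\text{every report active at }\big((I+M(z))\xi,z\big)\text{ has its label within }\delta\text{ of }\xi.\tag{5}$$

Let $\nu(\xi)$ be the number of reports with label within $\delta$ of $\xi$. On $\mathcal Z$, the function
$$G_\xi(z)=G((I+M(z))\xi,z)$$
is then a maximum of $\nu(\xi)$ affine functions. From now on $\xi$ is uniform on the ball of radius $\frac12$, and $\bar\nu=\mathsf E\nu(\xi)\ge1$.

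*Step 2: few of the functions $G_\xi$ are affine on given segments.* Let $z_0\in\mathcal Z$, and let $d_1,\dots,d_{n'}$ be unit vectors. Suppose the matrices $B_i=(I+M(z_0))^{-1}M(d_i)$ leave an $m$-dimensional subspace $W$ invariant and are $\Lambda$-twisted on it. Then
$$\Pr\big[G_\xi\text{ is affine on every }[z_0-td_i,z_0+td_i]\big]\le C\exp\Big(-\frac{c\,t^{m-1}L}{\log(1/t)}\Big).\tag{6}$$

To see this, write $\xi=\xi^\perp+\zeta$ with $\zeta\in W$ and $\xi^\perp\perp W$, and fix $\xi^\perp$. The slice of the ball of radius $\frac12$ lies in a unit cube of $W$, on which $|\xi|\le k$. With $z(u)=z_0+\sum_iu_id_i$, consider the convex function
$$(\zeta,u)\mapsto G\big((I+M(z_0))\zeta+(I+M(z(u)))\xi^\perp,\ z(u)\big).$$
Its value at $(\zeta\pm tB_i\zeta,\pm te_i)$ is $G_\xi(z_0\pm td_i)$, and (5) supplies the hypothesis of Lemma 7. Apply that lemma and integrate over $\xi^\perp$.

*Step 3: the case of Theorem 2.* Take $W$ from Lemma 4, and let the $d_i$ be the coordinate vectors. If $\mathcal Z$ is small, the $B_i$ are twisted on $W$, uniformly in $z_0$.

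Draw $z_0$ uniformly from a fixed cube in the interior of $\mathcal Z$. On any line in $\mathcal Z$, the function $G_\xi$ has fewer than $\nu(\xi)$ kinks. So the probability, over $\xi$ and $z_0$, that one of the segments contains a kink is $O(t\bar\nu)$. Take $t=c/\bar\nu$ with $c$ small. For some $z_0$, the left side of (6) is then at least $\frac12$. Hence $t^{m-1}L=O(\log(1/t))$, and since $m\le k$,
$$\bar\nu\ge L^{1/(k-1)-o(1)}.$$

*Step 4: the case of Theorem 3.* By compactness, each $M(d)$ with $|d|=1$ has an eigenvalue whose imaginary part is bounded away from zero. If $\mathcal Z$ is small, the same holds for $(I+M(z_0))^{-1}M(d)$. This matrix is uniformly twisted on the real invariant plane of that eigenvalue. So (6) holds for any single segment, with $m=2$ and uniform constants.

Draw $z$ and $z'$ independently and uniformly from $\mathcal Z$. Given $\xi$, some report is active at both with probability at least $1/\nu(\xi)$. By Jensen's inequality, the overall probability is at least $1/\bar\nu$. When this happens, $G_\xi$ is affine on $[z,z']$.

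Put $t_0=(\log L)^3/L$, and treat separately the pairs with $|z-z'|\le2t_0$. By (6),
$$\frac1{\bar\nu}\le Ct_0^n+C\exp\Big(-\frac{c\,t_0L}{\log(1/t_0)}\Big)\le L^{-n+o(1)}.$$

*Step 5: adding up.* Let $\tau=1/(k-1)$ for Theorem 2 and $\tau=n$ for Theorem 3. Let $N_\varepsilon(\theta_0)$ count the reports with $|\psi(r)-\theta_0|\le\sqrt\varepsilon$. Only these contribute to $\bar\nu$, and each contributes at most $(2\delta)^k$. So, for every $\eta>0$ and every sequence of accurate rules with $\varepsilon\to0$,
$$\varepsilon^{k/2}L^{\eta-\tau}N_\varepsilon(\theta_0)\to\infty$$
for all $\theta_0$ in a set of positive measure. The integral of $N_\varepsilon$ over $\mathbb R^k$ is a constant times $\varepsilon^{k/2}$ times the number of reports. By Fatou's lemma, $\varepsilon^kL^{\eta-\tau}N(\varepsilon)\to\infty$. □

## B Proofs of Section 4

The upper bound in Theorem 4 follows from Lemmas 1 and 2. The lower bound uses one more fact about convex order.

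**Lemma 8.** *Let $0<\eta<\frac12$. If $\mathsf EX=0$ and $|X-\rho U|\le\eta\rho/m$, then*
$$(1-2\eta)(1-\eta)\rho U\preceq X\preceq\frac{1+\eta}{1-\eta}\rho U.$$

*Proof.* After subtracting an affine function, we may assume that the convex test function satisfies $g\ge0=g(0)$. Put $\phi(\sigma)=\mathsf Eg(\sigma U)$. Then $\phi(\sigma)/\sigma$ is nondecreasing. The density in (F3) is at most two, so $g(x)\le2\phi(\sigma)$ whenever $|x|\le\sigma/m$.

Let $e=X-\rho U$. Since $X$ is a convex combination of $\rho U/(1-\eta)$ and $e/\eta$,
$$\mathsf Eg(X)\le(1-\eta)\phi\Big(\frac\rho{1-\eta}\Big)+2\eta\phi(\rho)\le\phi\Big(\frac{1+\eta}{1-\eta}\rho\Big).$$
Let $\sigma=(1-\eta)\rho$. Since $\sigma U$ is a convex combination of $X$ and $-(1-\eta)e/\eta$, we have $\phi(\sigma)\le\mathsf Eg(X)+2\eta\phi(\sigma)$. Hence $\phi((1-2\eta)\sigma)\le(1-2\eta)\phi(\sigma)\le\mathsf Eg(X)$. □

### B.1 Proof of Theorem 4

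*Step 1: the statistic.* Identify the plane with $\mathbb C$. Let $\lambda=1/(2b^g)$, where the integers $b$ and $g$ are chosen below. The *core* of a square is the concentric square of half the side. The square of level $0$ is $[-\frac12,\frac12]^2$. The *children* of a square of level $j$ are the $(2\lambda)^{-2}$ squares of side $\lambda^{j+1}$ that tile its core. They have level $j+1$.

Let $X$ be a smooth vector field that is supported in the interior of the square of level $0$ and equals $i\theta$ on its core. On each square of level $j$, with center $\theta_c$, put $X_j(\theta)=\lambda^jX((\theta-\theta_c)/\lambda^j)$. Put $X_j=0$ elsewhere. For a finite sequence $z=(z_0,\dots,z_{n-1})$ with entries in $\{a,2a,\dots,16a\}$, let
$$H_z=\sum_{j<n}(z_j-z_{j-1})X_j,\qquad z_{-1}=0.$$
If $j<n$ is the deepest level with a square that contains $\theta$, the sum telescopes and $DH_z(\theta)=iz_{j-1}+(z_j-z_{j-1})DX_j(\theta)$. So we can fix $a>0$, independently of $\lambda$, such that every $H_z$ is $\frac14$-Lipschitz and bounded by $\frac14$. On the core of a square of level $j<n$,
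$$H_z(\theta)=\text{constant}+iz_j\theta+O(\lambda^{j+1}),\tag{7}$$
with an implied constant independent of $\lambda$.

Each state $\omega$ is associated with a map $T_\omega$ of the plane. There is one state for each finite sequence $z$, with $T_z=-2H_z$. There are three more states with constant maps, whose values are the vertices of a triangle containing the disc of radius $10$ about the origin.

Let $\mathcal P$ contain all distributions, and let $V(\theta,\omega)=T_\omega(\theta)-\theta$. Let $\Gamma(p)$ be the fixed point of the $\frac12$-contraction $\mathsf E_pT_\omega$. Take $K$ to be the disc of radius $6$ and $\Theta$ a large disc. Identification holds with constants $\frac12$ and $\frac32$, and the three constant maps give Richness.

For $|y|\le5$, let $\pi_y$ be the distribution on the three constant maps with mean $2y$. It is affine in $y$. Let $\delta_z$ be the point mass at the state $z$. The statistic of $p(y,z)=\frac12\pi_y+\frac12\delta_z$ is the solution of $\theta+H_z(\theta)=y$.

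Fix $n$, and take an $\varepsilon$-accurate rule with $\varepsilon=\lambda^n/4$. For each center $\theta$ of a square of level $n$ and each sequence $z$ of length $n$, choose a report $r(\theta,z)$ that is optimal under $p(\theta+H_z(\theta),z)$. Distinct centers are at least $\lambda^n$ apart, so they never share a report.

*Step 2: different sequences seldom share a report.* Fix $z$ and $z'$, and let $E$ be the set of centers with $r(\theta,z)=r(\theta,z')$. I claim that, for suitable $b$ and $g$:
$$\text{if }z_j\ne z_j',\text{ then at most }\tfrac1{16}\text{ of the children of any square of level }j\text{ meet }E.\tag{8}$$

Let $G(y,u)$ be the maximum of the expected scores under
$$\tfrac12\pi_y+\tfrac12\big((\tfrac12+u)\delta_z+(\tfrac12-u)\delta_{z'}\big),$$
each extended affinely to $\mathbb C\times\mathbb R$. Put $\bar z=(z_j+z_j')/2$, and let $B$ be multiplication by $i(z_j-z_j')/(1+i\bar z)$. This number is not real and takes finitely many values, so $B$ is uniformly twisted. Moreover $(1\pm B/2)(1+i\bar z)$ equals $1+iz_j$ and $1+iz_j'$ respectively.

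Let $\eta$ be small. Take any square inside the core, with center $\theta_0$ and side $4\rho$, where $\rho\ge\lambda^{j+1}/\eta$. Suppose every point of the circle of radius $\rho$ about $\theta_0$ is within $\eta\rho$ of $E$. Let $\theta$ be a point of $E$ nearest to $\theta_0+\rho U$, and put
$$Y^+=\theta+H_z(\theta),\qquad Y^-=\theta+H_{z'}(\theta),\qquad Y=\tfrac12(Y^++Y^-).$$
One report is active at both $(Y^+,\frac12)$ and $(Y^-,-\frac12)$, so $G$ is affine between these points.

Center $Y^+$, $Y^-$ and $Y$, and divide them by $1+iz_j$, $1+iz_j'$ and $1+i\bar z$ respectively. By (7), each result is within $O(\eta\rho)$ of $\rho U$. By Lemma 8, the hypotheses of Lemma 6 hold with $t=\frac12$ and radius $\rho'=|1+i\bar z|(1-O(\eta))\rho\ge\rho/2$, provided $\eta$ is a small enough constant. This constant does not depend on $\lambda$.

So, at $u=0$, one report is optimal at two values of $y$ that are $2\rho'$ apart. The map $\theta\mapsto\theta+\frac12(H_z+H_{z'})(\theta)$ is $\frac54$-Lipschitz. The corresponding values of the statistic therefore differ by at least $\frac45\rho>2\varepsilon$, and both lie in $K$. This contradicts accuracy.

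Hence every such square contains a disc of radius $\eta\rho$ that misses $E$. Fix $b\ge8/\eta$. If a square in the core has side at least $b\lambda^{j+1}$, then one of its $b^2$ equal subsquares misses $E$. The children arise from the core by $g$ such subdivisions, so at most a fraction $(1-b^{-2})^g$ of them meet $E$. Choosing $g$ large proves (8).

*Step 3: counting.* By (8), the fraction of centers in $E$ is at most $16^{-d}$, where $d$ is the number of positions in which $z$ and $z'$ differ. For independent uniform $\theta$, $z$ and $z'$,
$$\Pr[r(\theta,z)=r(\theta,z')]\le\Big(\frac1{16}+\frac{15}{16}\cdot\frac1{16}\Big)^n\le8^{-n}.$$
As in Step 4 of A.4, a center then uses on average at least $8^n$ distinct reports. There are $(2\lambda)^{-2n}$ centers, so
$$N(\lambda^n/4)\ge2^n\lambda^{-2n}.$$
Since $N$ is nonincreasing, the theorem holds for every $c<1/\log(1/\lambda)$. □
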